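# CONSENSUS DRIFT IN TEST-DECOMPOSED COHERENCE GAMES: WORST-CASE LIMITS OF BOOTSTRAPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PC-GRPO trains a code model by rewarding each program, test by test, for agreeing with the model's other samples. Its theory bounds the optimization error for a fixed or slowly moving consensus, but leaves open how far the consensus can move. We answer this question for tabular KL-regularized mirror descent, with a class of rewards that includes the logarithm and every non-constant, non-decreasing lookup table. Let $h$ be the initial incoherence (the average per-test entropy, for the log reward), $\eta$ the step size, and $\beta$ the KL coefficient relative to the reward scale. With exact rewards, $T$ rounds change the test error by $O(h\sqrt{\log(1+T)+\eta\beta T})$, whatever the number of tests. For small $h$, $\beta\le h^5$ and $T\ge(\eta h^5)^{-2}$, we construct instances that attain this order, up to the trivial cap of 1. Consequently, a small KL penalty can make collapse *exponentially faster*. We also locate the worst-case threshold for bootstrapping. Suppose the base policy fails each test with probability at most $\epsilon<1/2$ and has pass@1 at least $p$. If $p>\epsilon$, the long-run error is $O(\beta)$. If $p<\epsilon$, the worst-case long-run error tends to **one** as $\beta\to0$, on instances with polynomially many tests in $1/\beta$. For small $\beta$, neither sampled groups nor a fixed number of random seed tests prevents the collapse. Freezing the consensus restores the $O(\beta)$ guarantee for every $p>0$.

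## 1 INTRODUCTION

Agreement among a model's own samples provides a training signal when no sample is correct. Anonymous (2026) builds PC-GRPO on this observation, using the coherence games of Mohri et al. (2026a). The method scores agreement separately on each unit test, so a small group can agree on a correct output even when fully correct programs are very rare.

**The Problem.** Does this signal lead to correct programs? The analysis of PC-GRPO addresses parts of the question. Its collapse result assumes that a flawed mode already holds the majority (Theorem 4 there). Its improvement result concerns a round that favors the valid mode (Theorem 6 there). Its guarantee for a moving target depends on the drift of that target (Corollary 17 there). The natural strengthening would say that a policy which is nearly always right on every test stays accurate under training. We determine how much of this statement is true.

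**The Idea of the Solution.** A per-test consensus reward favors policies for which few tests are *contested*. It is indifferent between a test that every program passes and one on which every program makes the same mistake. We arrange the tests from fragile to robust, with slowly decreasing density, and give each program a level of sloppiness. At any level, only a thin band of tests is contested. A slightly sloppier level has a slightly thinner band and earns a higher reward. Training therefore pushes the band across the test suite, leaving wrong answers behind it.

**Theoretical Justification.** The policy responds to a weighted average of past consensus targets, so the band advances only as old targets are forgotten. Without regularization, this average is renewed about $\log T$ times in $T$ rounds. A KL penalty discounts old rewards and adds about $\eta\beta T$ renewals. An energy argument bounds the displacement by the square root of the number of renewals, and our construction attains this bound.

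Our contributions, all for tabular mirror descent, are:

1. **A Sharp Drift Law:** Starting from error and incoherence at most $h$, the worst-case error is $\Theta(\min\{1,h\sqrt{\log(1+T)+\eta\beta T}\})$ for small $h$, $\beta\le h^5$ and $T\ge(\eta h^5)^{-2}$ (Theorems 1 and 2). On a single instance, a small KL penalty reduces the time to collapse from exponential to polynomial (Corollary 3).
2. **A Zero–One Law for Bootstrapping:** With per-test error at most $\epsilon<1/2$ and pass@1 at least $p$, the worst-case long-run error as $\beta\to0$ tends to 0 if $p>\epsilon$ and to 1 if $p<\epsilon$ (Theorem 4).
3. **Limits of Grounding:** For small $\beta$, the collapse also occurs with finite groups and any fixed number of random seed tests (Theorem 5). A frozen target avoids it whenever $p>0$ (Proposition 6).

**Related Work.** *Majority-vote RL* (Zuo et al., 2025) can collapse under prolonged training (Shafayat et al., 2025). Its single-prompt theory describes sharpening toward the initial majority (Huang et al., 2025; He et al., 2026), and Hwang & Hwang (2026) prove that their tabular flows preserve the leading answer. In those models, a correct initial majority is safe. Ding (2026) obtains collapse from an instability of parameters shared across uncertain prompts; confident models are stable in that analysis. Our collapse uses one prompt, a tabular policy, and arbitrarily confident, correct majorities. *Execution consensus* is also used as a reward by Launer et al. (2026) and Xu et al. (2026).

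The closest quantitative result we know is for *self-training* of classifiers without distribution shift. In that different model, Kumar et al. (2020) bound loss amplification linearly in the number of rounds and give an example with amplification two. In *learning in games*, Cai et al. (2024) and Anagnostides et al. (2026) show that long memory slows convergence, exponentially so in the latter work. Corollary 3 rests on the same inertia, which here protects accuracy.

Our upper bound combines duality for differences of convex functions (Toland, 1979) with the energy method for slow phase boundaries (Bronsard & Kohn, 1990). Our construction uses the item-response model of Rasch (1960), the preference of entropy minimization for low-density boundaries (Grandvalet & Bengio, 2004), and an induction in the spirit of contagion arguments (Morris, 2000).

## 2 PROBLEM FORMULATION

Fix a prompt and a set $U$ of $N$ tests, and write $\langle f\rangle=\frac1N\sum_{u\in U}f(u)$. We identify a program with its vector of outputs $y=(y(u))_{u\in U}$, taken from a finite set. An *instance* consists of $U$, a correct vector $y^*$, and a base policy $\pi_0$. The consensus of a policy $\pi$ on test $u$ is $\mathsf q^\pi_u(o)=\pi(y(u)=o)$. Its pass@1 is $\pi(y^*)$, and its test error is
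$$\operatorname{err}(\pi)=\langle1-\mathsf q_u^\pi(y^*(u))\rangle .$$

**Consensus rewards.** We study
$$R_\pi(y)=\big\langle\varphi\big(\mathsf q^\pi_u(y(u))\big)\big\rangle. \tag{1}$$
Throughout, $\varphi$ is *admissible*: it is continuously differentiable on $(0,1]$, satisfies $\varphi'>0$ on $(0,1)$, and has $L:=\sup_q q\varphi'(q)<\infty$.

The logarithm is admissible. So is the expected lookup reward
$$\varphi(q)=\mathbb E_{X\sim\mathrm{Bin}(K,q)}[\ell_X]$$
for any non-constant table $\ell_0\le\dots\le\ell_K$, since $\varphi'(q)=K\,\mathbb E_{X\sim\mathrm{Bin}(K-1,q)}[\ell_{X+1}-\ell_X]$. This covers pairwise agreement, agreement with a majority of $K$ peers, and the monotone Minimax table that PC-GRPO adapts from Mohri et al. (2026b).

**Incoherence.** Let $\psi(q)=\int_0^q\varphi$, and define
$$H(\pi)=\Big\langle\psi(1)-\sum_o\psi(\mathsf q_u^\pi(o))\Big\rangle\ge0 .$$
This quantity requires no labels. For $\varphi=\log$, it is the average per-test entropy. For a lookup table, $H(\pi)\le(\ell_K-\ell_0)\operatorname{err}(\pi)$.

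**Illustrative example.** Let $\sigma(z)=1/(1+e^{-z})$. Suppose that test thresholds $\xi\ge0$ have density $\alpha e^{-\alpha\xi}$, with $\alpha$ small, and that a program of level $s$ fails a test with probability $\sigma(s-\xi)$. If the policy sits at a level $s\gg\log(1/\alpha)$, the derivative of the expected log reward with respect to a program's level is
$$\int_0^\infty\alpha e^{-\alpha\xi}\,\sigma'(s-\xi)\,(s-\xi)\,d\xi\;\approx\;\frac{\pi^2}{3}\alpha^2e^{-\alpha s}>0 .$$
Each such level is thus beaten by a slightly worse one. Appendix C turns this calculation into a proof about the full dynamics.

## 3 ALGORITHMIC FRAMEWORK

### 3.1 Mirror Descent with a Moving Target

For $\eta\in(0,1]$ and $\beta\in[0,1]$, training follows
$$\pi_{t+1}(y)\ \propto\ \pi_0(y)^{\eta\beta}\,\pi_t(y)^{1-\eta\beta}\exp\big(\eta R_{\pi_t}(y)\big) \tag{2}$$
on the support of $\pi_0$. Up to a reparameterization of the step size, this is the composite mirror step in Corollary 17 of Anonymous (2026), with exact rewards.

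Our $\beta$ is the ratio of the KL coefficient to the reward scale. That paper multiplies its reward by the KL coefficient, which formally gives a ratio of 1. Its Remark 11 notes that advantage standardization cancels this factor, so we treat the ratio as a free parameter.

### 3.2 Grounding and Finite Groups

Theorem 5 covers two variants of (2).

**Seed filtering.** Draw $J$ seed tests independently and uniformly from $U$, and condition $\pi_0$ on passing them. Both the consensus and the trained policy then contain only seed-passing programs.

**Sampled peers.** For a lookup table, draw $K$ independent peers from $\pi_t$ in each round. Replace $R_{\pi_t}(y)$ by $\langle\ell_{X_u(y)}\rangle$, where $X_u(y)$ counts the peers that agree with $y$ on $u$.

## 4 THEORETICAL ANALYSIS AND FUNDAMENTAL LIMITS

We ask three questions: (1) *How fast can the consensus drift?* (2) *When does an accurate start guarantee an accurate end?* (3) *Which safeguards help?* Proofs are in Appendices B to D.

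### 4.1 The Speed of Consensus Drift

**Theorem 1** (Drift Upper Bound)**.** *There is a constant $C$, depending only on $\varphi$, such that for every instance, all $\eta\in(0,1]$ and $\beta\in[0,1]$, and every $T\ge1$, update (2) satisfies*
$$|\operatorname{err}(\pi_T)-\operatorname{err}(\pi_0)|\le C\,H(\pi_0)\sqrt{\log(1+T)+\eta\beta T}.$$

The bound does not depend on the number of tests, outputs, or programs. It limits improvement as well as damage, and its right-hand side is known before training without labels.

**Theorem 2** (Matching Lower Bound)**.** *There are $c,h_0>0$, depending only on $\varphi$, with the following property. Let $0<h\le h_0$, $\eta\in(0,1]$, $0\le\beta\le h^5$ and $T\ge(\eta h^5)^{-2}$. Then some instance with binary outputs has $H(\pi_0)\le h$, $\operatorname{err}(\pi_0)\le h$, and, under (2),*
$$\operatorname{err}(\pi_T)\ge c\min\Big\{1,\ h\sqrt{\log(1+T)+\eta\beta T}\Big\}.$$

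Some restriction on $\beta$ is necessary. The proof of Theorem 1 gives $\mathsf D_{\rm KL}(\pi_t\|\pi_0)\le h/\beta$, so by Pinsker's inequality, drift of constant size requires $\beta=O(h)$. A strong penalty therefore holds the policy in place. A weak one can be much worse than none.

**Corollary 3** (KL Regularization Can Accelerate Collapse)**.** *Let $\eta=1$. For every sufficiently small $h$, there is an instance with $\mathrm{poly}(1/h)$ tests and initial error at most $h$ on which (2) behaves as follows.*

1. *With $\beta=0$, the error is at most $1/4$ for all $T\le\exp(c/h^2)$, where $c>0$ depends only on $\varphi$.*
2. *With $\beta=h^5$, the error is at least $1/2$ for all $T\ge h^{-10}$.*

### 4.2 The Threshold for Bootstrapping

We now require accuracy on each individual test. For $0<\epsilon<1/2$, let $\mathcal C(p,\epsilon)$ be the class of instances with
$$\pi_0(y^*)\ge p\qquad\text{and}\qquad\pi_0\big(y(u)\ne y^*(u)\big)\le\epsilon\quad\text{for every }u\in U.$$

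**Theorem 4** (Zero–One Law)**.** *Fix $\varphi$, $p\in[0,1]$ and $\epsilon\in(0,1/2)$, and train with (2).*

1. *If $p>\epsilon$, every instance in $\mathcal C(p,\epsilon)$ satisfies $\operatorname{err}(\pi_T)\le C\big(\beta+\frac1{\eta T}\big)$ for all $T\ge1$, where $C=C(\varphi,p,\epsilon)$.*
2. *If $p<\epsilon$, fix $\delta\in(0,1)$. For every sufficiently small $\beta>0$, some instance in $\mathcal C(p,\epsilon)$ with binary outputs and $O(\beta^{-3})$ tests satisfies $\operatorname{err}(\pi_T)\ge1-\delta$ for all $\eta\in(0,1]$ and all $T\ge1/(\eta\beta^2)$.*

For example, a policy can be right 99% of the time on every test, have pass@1 at least 0.9%, and end up permanently failing 99% of the tests. The correct program has the strictly highest reward in the first round. Thus a favorable round cannot in general be iterated, and the small group size that suffices for a per-test signal does not yield a learning guarantee.

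### 4.3 Limits of Grounding

**Theorem 5** (Collapse Despite Seed Tests and Sampling)**.** *In Theorem 4(2), also fix $J\ge0$ and a non-constant, non-decreasing lookup table defining $\varphi$. For every sufficiently small $\beta>0$ and every $\eta\in(0,1]$, train on the same instance with $J$ seed tests and sampled peers. With probability at least $1-\delta$,*
$$\operatorname{err}(\pi_T)\ge1-\delta\qquad\text{for all }T\text{ with }\ \beta^{-2}\le\eta T\le\exp(\beta^{-1/30}).$$

These instances do contain enough information to learn from. The failure comes from refreshing the target.

**Proposition 6** (Frozen Consensus)**.** *Replace $R_{\pi_t}$ in (2) by $R_{\pi_0}$. Then the bound of Theorem 4(1) holds on $\mathcal C(p,\epsilon)$ for every $p>0$.*

## 5 CONCLUSION

For tabular mirror descent with weak regularization, per-test consensus can carry a policy from almost always right to almost always wrong. We determined the worst-case order of this drift for small $\beta$ and long horizons, and showed that the boundary for guaranteed bootstrapping lies where pass@1 equals the per-test error bound. The sharp rate for $h^5<\beta\lesssim h$, and the boundary case $p=\epsilon$, remain open.

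## A LIMITATIONS

Our results are worst-case statements about update (2) and its stated variants. They do not model neural parameterization, clipping, or advantage standardization. Rewards average over the whole test set, and the sampled variant scores every program against the sampled peers. The lower bounds use many tests and small $\beta$, and we have not optimized their exponents. They restrict what can be proved about PC-GRPO in this model, and contradict neither its stated theorems nor its experiments.

## B PROOFS OF THE UPPER BOUNDS

In Appendices B and C, unnumbered constants $C,c>0$ depend only on $\varphi$ and may change between occurrences.

### B.1 The Memory of Mirror Descent

Define $a_0=0$ and
$$a_{t+1}=(1-\eta\beta)a_t+\eta,\qquad\gamma_t=\frac{\eta}{a_{t+1}},\qquad\tau_t=\sum_{j<t}\gamma_j,\qquad\mu_{t,j}=\frac{\eta(1-\eta\beta)^{t-1-j}}{a_t}\quad(0\le j<t).$$
For $t\ge1$, the weights $\mu_{t,j}$ sum to one. Unrolling (2) gives
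$$\pi_t(y)\propto\pi_0(y)\exp\Big(a_t\sum_{j<t}\mu_{t,j}R_{\pi_j}(y)\Big). \tag{3}$$

**Lemma 7** (Memory Clock)**.** *The sequence $a_t$ is non-decreasing. With $1/0=\infty$,*
$$\tfrac12\min\{\eta t,1/\beta\}\le a_t\le\min\{\eta t,1/\beta\},\qquad1\le\frac{\gamma_t}{\max\{1/(t+1),\eta\beta\}}\le2 .$$
*Hence $\tau_T=\Theta(\log(1+T)+\eta\beta T)$. Moreover, for $1\le r\le t$,*
$$\sum_{j<r}\mu_{t,j}\le\min\Big\{\frac{a_r}{a_t},\,e^{-(\tau_t-\tau_r)}\Big\},\qquad\sum_{j<t}\mu_{t,j}(\tau_t-\tau_j)=1. \tag{4}$$

*Proof.* We have $a_t=\eta\sum_{k<t}(1-\eta\beta)^k$. This equals $\eta t$ if $\beta=0$, and is at least $(1-e^{-\eta\beta t})/\beta$ otherwise. The bounds on $a_t$, $\gamma_t$ and $\tau_T$ follow.

Next, $\mu_{t+1,j}=(1-\gamma_t)\mu_{t,j}$ for $j<t$, and $\mu_{t+1,t}=\gamma_t$. The first sum in (4) therefore equals $\prod_{j=r}^{t-1}(1-\gamma_j)=(1-\eta\beta)^{t-r}a_r/a_t$. The second sum, denoted $M_t$, satisfies $M_1=1$ and $M_{t+1}=\gamma_t+(1-\gamma_t)M_t$. □

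### B.2 Proof of Theorem 1

Write $h=H(\pi_0)$. Discard all pairs $(u,o)$ of zero probability under $\pi_0$, since they keep probability zero. A test whose correct output is discarded contributes nothing to the change in error.

Let $H_2(q)=\psi(1)-\psi(q)-\psi(1-q)$. This function is strictly concave and vanishes at 0 and 1, so $H_2(q)\ge c\min\{q,1-q\}$. Put $q_t(u)=\mathsf q_u^{\pi_t}(y^*(u))$. Since $\psi$ is convex with $\psi(0)=0$, it is superadditive, and so $H(\pi_t)\ge\langle H_2(q_t)\rangle$.

*Step 1: a decreasing energy.* For $g$ in the range of $\varphi$, define
$$D(q,g)=\int_{\varphi(q)}^g\big(\varphi^{-1}(z)-q\big)\,dz=\psi(q)+\psi^*(g)-qg,$$
where $\psi^*(g)=g\varphi^{-1}(g)-\psi(\varphi^{-1}(g))$. As a function of $g$, this is convex, non-negative, and zero at $\varphi(q)$. Thus, for $\gamma\in[0,1]$ and $g'=(1-\gamma)g+\gamma\varphi(q)$,
$$\Delta:=D(q,g)-D(q,g')=\Big|\int_g^{g'}|\varphi^{-1}(z)-q|\,dz\Big|\ \ge\ \gamma D(q,g). \tag{5}$$

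Let $g_t(u,o)=\sum_{j<t}\mu_{t,j}\varphi(\mathsf q_u^{\pi_j}(o))$, so that $g_{t+1}=(1-\gamma_t)g_t+\gamma_t\varphi(\mathsf q^{\pi_t})$. Let $\Delta_t(u,o)$ be the corresponding decrease in (5). Define
$$F(\pi,g,a)=H(\pi)+\Big\langle\sum_oD\big(\mathsf q_u^\pi(o),g(u,o)\big)\Big\rangle+\frac1a\mathsf D_{\rm KL}(\pi\|\pi_0).$$
The terms $\psi(\mathsf q_u^\pi(o))$ cancel. The part of $F$ that depends on $\pi$ is therefore
$$-\mathbb E_\pi\langle g(u,y(u))\rangle+\frac1a\mathsf D_{\rm KL}(\pi\|\pi_0).$$
By (3) and the Gibbs variational principle, $\pi_t$ minimizes $F(\cdot,g_t,a_t)$. Call the minimum $F_t$. Then $F_1\le F(\pi_0,g_1,a_1)=h$. Since $a_{t+1}\ge a_t$,
$$0\le F_{t+1}\le F(\pi_t,g_{t+1},a_t)=F_t-\Big\langle\sum_o\Delta_t(u,o)\Big\rangle .$$
From now on, evaluate $g_t$ and $\Delta_t$ at $o=y^*(u)$. For $t\ge1$ we obtain
$$\langle H_2(q_t)+D(q_t,g_t)\rangle\le h,\qquad\sum_{j\ge1}\langle\Delta_j\rangle\le h,\qquad\mathsf D_{\rm KL}(\pi_t\|\pi_0)\le a_th. \tag{6}$$

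*Step 2: a proxy for accuracy.* Let $\chi(g)$ equal 0 below $\varphi(3/8)$, equal 1 above $\varphi(5/8)$, and be linear in between. We claim that
$$|\chi(g)-q|\le C\big(H_2(q)+D(q,g)\big). \tag{7}$$
If $q\in[1/4,3/4]$, then $H_2(q)\ge c$. If $q>3/4$ and $g\ge\varphi(5/8)$, the left side is $1-q\le CH_2(q)$. If $q>3/4$ and $g<\varphi(5/8)$, then $D(q,g)\ge D(3/4,\varphi(5/8))>0$. The case $q<1/4$ is analogous.

*Step 3: the cost of movement.* In the notation of (5), we claim that
$$|\chi(g')-\chi(g)|\le C\Big(\Delta+\sqrt{\gamma\,\Delta\,H_2(q)}\Big). \tag{8}$$
If $q\notin[1/4,3/4]$, then $|\varphi^{-1}(z)-q|\ge1/8$ wherever $\chi'(z)\ne0$. The integral in (5) then bounds the left side by $C\Delta$.

If $q\in[1/4,3/4]$, use $\varphi'\le8L$ on $[1/8,1]$ to get
$$|\varphi^{-1}(z)-q|\ge\min\{1/8,\ |z-\varphi(q)|/(8L)\}.$$
With $d=|g-\varphi(q)|$, this gives $D(q,g)\ge c\min\{d,d^2\}$. Hence
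$$|g'-g|=\gamma d\le C\gamma\big(D+\sqrt D\big)\le C\big(\Delta+\sqrt{\gamma\Delta}\big).$$
Since $\chi$ is Lipschitz and $H_2(q)\ge c$, (8) follows.

*Step 4: summation.* By (8), Cauchy–Schwarz and (6),
$$\langle|\chi(g_T)-\chi(g_1)|\rangle\le Ch+C\Big(\sum_{t=1}^{T-1}\langle\Delta_t\rangle\Big)^{1/2}\Big(\sum_{t=1}^{T-1}\gamma_t\langle H_2(q_t)\rangle\Big)^{1/2}\le Ch(1+\sqrt{\tau_T}).$$
Apply (7) at $(q_T,g_T)$ and at $(q_0,g_1)$, where $D(q_0,g_1)=0$. As $\tau_T\ge1$, we get $\langle|q_T-q_0|\rangle\le Ch\sqrt{\tau_T}$. Lemma 7 completes the proof. □

**Significance:** The total energy available is $h$, and only an $O(h)$ fraction of the tests is contested at any time. Each fact contributes a factor $\sqrt h$.

### B.3 Proofs of Theorem 4(1) and Proposition 6

Let $d(y)$ be the fraction of tests that $y$ fails. For $p>\epsilon$, put $\kappa=\varphi(\frac p{p+\epsilon})-\varphi(\frac\epsilon{p+\epsilon})>0$. We prove by induction that
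$$\frac{\pi_t(y)}{\pi_t(y^*)}\le\frac{\pi_0(y)}{\pi_0(y^*)}\,e^{-\kappa a_td(y)}. \tag{9}$$
This is an equality at $t=0$. Suppose it holds in every round $j<t$. In such a round, the wrong outputs on any test have total mass at most $(\epsilon/p)\pi_j(y^*)$. The correct output therefore has mass at least $p/(p+\epsilon)$, so $R_{\pi_j}(y^*)-R_{\pi_j}(y)\ge\kappa d(y)$. Now (3) gives (9) in round $t$.

For the frozen target, (9) holds directly for every $p>0$, with $\kappa=\varphi(1-\epsilon)-\varphi(\epsilon)$.

In both cases, $\pi_T(d(y)>x)\le\min\{1,e^{-\kappa a_Tx}/p\}$. Integrating over $x\ge0$ gives
$$\operatorname{err}(\pi_T)\le\frac{1+\log(1/p)}{\kappa a_T}.$$
Finally, $1/a_T\le2(\beta+1/(\eta T))$ by Lemma 7. □

## C THE LADDER CONSTRUCTION

### C.1 Definition and Basic Estimates

Outputs now lie in $\{0,1\}$. Let $\alpha>0$ be sufficiently small, and set
$$\zeta=\alpha^4,\qquad s_0=4\log(1/\alpha),\qquad Z=\alpha^{-1/10}.$$

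**Definition 8** (Ladder)**.** *An instance contains an $\alpha$-ladder if the following hold.*

1. *A set $U_1$ of $n=\omega N$ tests carries thresholds $\xi_u\in[0,\alpha^{-2}]$, whose empirical distribution function is uniformly within $\zeta$ of $1-e^{-\alpha\xi}$ on $[0,\infty)$.*
2. *The policy $\pi_0$ is a mixture. Its* ladder component *draws a level $s\in[s_0,\alpha^{-2}]$ from a density $w$ with $-1/\alpha\le(\log w)'\le-1$. It then outputs 1 on each $u\in U_1$ independently with probability $\sigma(s-\xi_u)$, and outputs 0 elsewhere.*
3. *All other components output 0 on $U_1$.*

We use the thresholds $\min\{\alpha^{-2},-\alpha^{-1}\log(1-k/n)\}$ for $0\le k<n$. Their discrepancy in condition 1 is at most $1/n+e^{-1/\alpha}$.

Integration by parts shows that, for any $f$ of total variation $\mathrm{TV}(f)$,
$$\Big|\frac1n\sum_{u\in U_1}f(\xi_u)-\int_0^\infty f(\xi)\,\alpha e^{-\alpha\xi}d\xi\Big|\le\zeta\,\mathrm{TV}(f). \tag{10}$$
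Under $w$, the variable $s-s_0$ is stochastically dominated by a standard exponential. Also $\sigma(z)\le\min\{1,e^{z/2}\}$. The marginals $\bar m(u)=\mathbb E_w\sigma(s-\xi_u)$ therefore satisfy
$$\sigma(s_0-\xi_u)\le\bar m(u)\le2e^{-(\xi_u-s_0)_+/2}. \tag{11}$$

**Binary form of the dynamics.** Put
$$m_t(u)=\pi_t(y(u)=1),\qquad G(m)=\varphi(m)-\varphi(1-m),\qquad\Gamma=G\circ\sigma.$$
The function $\Gamma$ is odd. By admissibility,
$$0<\Gamma'=\sigma(1-\sigma)\big(\varphi'(\sigma)+\varphi'(1-\sigma)\big)\le L.$$
We analyze policies of the form
$$\pi_t(y)\propto\pi_0(y)e^{\langle\theta_ty\rangle},\qquad\theta_t(u)=a_t\sum_{j<t}\mu_{t,j}G(m_j(u))+e_t(u),\qquad|e_t(u)|\le Z\sqrt{a_t}, \tag{12}$$
with $\theta_t(u)=0$ on tests whose output is constant under $\pi_0$. By (3), exact training is the case $e_t=0$. The error term will account for sampled peers. We assume that
$$N\ge\alpha^{-8}(1+a_t) \tag{13}$$
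in every round considered.

Extend $\pi_t$ to the mixture component and the level by applying the same exponential tilt to their joint law with $y$. Let $\rho_t$ be the probability of the ladder component under $\pi_t$. Given this component and its level $s$, the outputs on $U_1$ remain independent, with probabilities $\sigma(s-\xi_u+\theta_t(u)/N)$.

**Lemma 9** (Small Tilts)**.** *Suppose $\rho_j\ge e^{-1/\alpha}$ for all $j<t$. Then, for $u\in U_1$,*
$$|G(m_j(u))|\le2L\alpha^{-2}\quad(j<t),\qquad|\theta_j(u)|\le(2L+1)\alpha^{-2}(1+a_j)\le\zeta N\quad(j\le t).$$

*Proof.* Induct on $j$, starting from $\theta_0=0$. If $j<t$ and $|\theta_j(u)|\le\zeta N$, then
$$e^{-1/\alpha}\sigma(-\alpha^{-2}-1)\le m_j(u)\le\sigma(\alpha^{-2}+1).$$
So $|\sigma^{-1}(m_j(u))|\le2\alpha^{-2}$, and $|\Gamma(z)|\le L|z|$ gives the first bound. Equations (12) and (13) then give the second bound in round $j+1$. □

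### C.2 Propagation of the Contested Band

**Lemma 10** (Propagation)**.** *There is $c_0>0$, depending only on $\varphi$, such that the following holds for small $\alpha$. Consider an $\alpha$-ladder satisfying (12) and (13), and let $1\le t_0\le T$. Suppose that $\rho_t\ge e^{-1/\alpha}$ for $t\le T$, and that $\rho_t\ge1-\zeta/2$ and $\omega a_t\ge\alpha^{-4}$ for $t_0\le t\le T$. Then*
$$\frac1n\sum_{u\in U_1}(1-m_T(u))\le4\max\Big\{\sqrt\alpha,\ e^{-c_0\alpha^2(\tau_T-\tau_{t_0})}\Big\}.$$

*Proof.* Let $b=\int_{\mathbb R}z\,\Gamma(z)\sigma'(z)\,dz>0$, $c_0=b/(8L)$ and $v=c_0\alpha$. Define the position
$$f_t=\min\Big\{\frac{\log(1/\alpha)}{2\alpha},\ s_0+v\,(\tau_t-\tau_{t_0}-1/\alpha)_+\Big\}.$$
We prove by induction on $t\in[t_0,T]$ that
$$\pi_t(\text{ladder component and }s\ge f_t)\ge1-\zeta. \tag{14}$$
If $\tau_t-\tau_{t_0}\le1/\alpha$, then $f_t=s_0$ and (14) follows from the hypothesis on $\rho_t$. Otherwise, fix $s\in[s_0,f_t+v]\subset[s_0,\alpha^{-2}]$ and write $z_u=s-\xi_u$.

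*Step 1: the remembered consensus is not far behind.* Let $t_0\le j<t$ and $x=z_u-(s-f_j)_+-\zeta$. The induction hypothesis and Lemma 9 give $m_j(u)\ge(1-\zeta)\sigma(x)$. Using $\log(1+r)\le\sqrt r$,
$$\sigma^{-1}(m_j(u))\ge x+\log(1-\zeta)-\log(1+\zeta e^x)\ge z_u-(s-f_j)_+-2\alpha^2e^{|z_u|/2}.$$
Since $(s-f_j)_+\le v(1+\tau_t-\tau_j)$ and $\Gamma$ is increasing and $L$-Lipschitz,
$$G(m_j(u))\ge\Gamma(z_u)-Lv(1+\tau_t-\tau_j)-2L\alpha^2e^{|z_u|/2}.$$
For $j<t_0$, Lemma 9 gives $G(m_j(u))\ge\Gamma(z_u)-3L\alpha^{-2}$. By (4), these rounds have total weight at most $e^{-1/\alpha}$. Also $|e_t(u)|/a_t\le Z\alpha^2\le\alpha^{3/2}$. Averaging over $j$ and using the identity in (4),
$$\theta_t(u)/a_t\ge\Gamma(z_u)-2Lv-C\alpha^{3/2}e^{|z_u|/2}. \tag{15}$$

*Step 2: the distribution of levels.* Within the ladder component, the level has density proportional to $w(s)e^{\Lambda(s)}$ under $\pi_t$, where
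$$\Lambda(s)=\sum_{u\in U_1}\log\frac{1+e^{z_u+\theta_t(u)/N}}{1+e^{z_u}}.$$
For $|r|\le\zeta$ we have $|\sigma''(z+r)|\le2\sigma'(z)$. Taylor's theorem gives
$$\Lambda'(s)=\sum_{u\in U_1}\big[\sigma(z_u+\theta_t(u)/N)-\sigma(z_u)\big]\ge\sum_{u\in U_1}\sigma'(z_u)\Big(\frac{\theta_t(u)}N-\frac{\theta_t(u)^2}{N^2}\Big).$$
By Lemma 9 and (13), $\theta_t(u)^2/(Na_t)\le C\alpha^4$. Together with (15), this yields
$$\Lambda'(s)\ge\frac{\omega a_t}{n}\sum_{u\in U_1}k(z_u),\qquad k(z)=\sigma'(z)\big(\Gamma(z)-2Lv-C\alpha^{3/2}e^{|z|/2}\big).$$

*Step 3: higher levels are favored.* Since $|\sigma''|\le\sigma'\le e^{-|z|}$ and $\Gamma$ is Lipschitz, $\mathrm{TV}(k)\le C$. By (10),
$$\frac1n\sum_{u\in U_1}k(z_u)\ge\alpha e^{-\alpha s}\int_{-\infty}^se^{\alpha z}k(z)\,dz-C\zeta .$$
The function $\sigma'\Gamma$ is odd and has the sign of $z$. Hence
$$\int_{\mathbb R}e^{\alpha z}\sigma'(z)\Gamma(z)\,dz=\int_{\mathbb R}\sinh(\alpha z)\,\sigma'(z)\Gamma(z)\,dz\ge\alpha b .$$
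The part of the first integral beyond $s\ge s_0$ is at most $Ce^{-s_0/2}=C\alpha^2$. For small $\alpha$, we also have $\int e^{\alpha z}\sigma'\le2$ and $\int e^{\alpha z+|z|/2}\sigma'\le C$. Therefore
$$\int_{-\infty}^se^{\alpha z}k(z)\,dz\ge\alpha b-4Lv-C\alpha^{3/2}\ge\alpha b/3 .$$
Since $e^{-\alpha s}\ge\sqrt\alpha/2$ and $\omega a_t\ge\alpha^{-4}$, we obtain $\Lambda'(s)\ge c\alpha^{-3/2}$.

Recall that $(\log w)'\ge-1/\alpha$. The log-density of the level thus has slope at least $c\alpha^{-3/2}$ on $[s_0,f_t+v]$. Comparing the density at $s$ and $s+v$ shows that $[s_0,f_t]$ has conditional mass at most $\exp(-c\alpha^{-1/2})\le\zeta/2$. With $\rho_t\ge1-\zeta/2$, this proves (14).

*Step 4: the tests left behind.* By (14), $1-m_T(u)\le\zeta+\sigma(\xi_u-f_T+\zeta)$. Integration by parts gives
$$\int_{\mathbb R}\alpha e^{-\alpha\xi}\sigma(\xi-f_T+\zeta)\,d\xi=e^{-\alpha(f_T-\zeta)}\int_{\mathbb R}e^{-\alpha z}\sigma'(z)\,dz\le2e^{-\alpha f_T}.$$
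By (10) and $e^{-\alpha f_T}\ge\sqrt\alpha$, the average of $1-m_T$ over $U_1$ is at most $2\zeta+2e^{-\alpha f_T}\le3e^{-\alpha f_T}$. Substitute the definition of $f_T$ and use $e^v\le4/3$. □

**Significance:** The band must travel a distance of order $1/\alpha$, and it advances by order $\alpha$ per unit of $\tau$. It therefore needs $\tau$ of order $\alpha^{-2}$, which matches the square root in Theorem 1.

### C.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $\pi_0$ consist of the ladder component alone, with $w(s)\propto e^{-s}$. Then $\rho_t=1$ and $m_0=\bar m$ on $U_1$. Define $y^*(u)=1$ exactly when $m_0(u)>1/2$.

*The initial policy.* By (11), $\min\{m_0(u),1-m_0(u)\}\le2e^{-|\xi_u-s_0|/2}$ on $U_1$. For $q\le1/2$,
$$H_2(q)=\int_0^q\big(\varphi(1-r)-\varphi(r)\big)dr\le L\int_0^q\log(1/r)\,dr\le C\sqrt q .$$
Thus (10) gives a constant $C_1$ with $H(\pi_0)\le C_1\omega\alpha$ and $\operatorname{err}(\pi_0)\le C_1\omega\alpha$. Moreover, $y^*(u)=1$ forces $\xi_u\le s_0+3$. For small $\alpha$, this holds on at most a quarter of $U_1$.

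*Parameters.* Choose $C_2$ with $c_0C_2^2/4=\log16$, and set
$$\alpha=\max\Big\{\frac h{C_1},\frac{C_2}{\sqrt{\tau_T}}\Big\},\qquad\omega=\frac1{\lceil C_1\alpha/h\rceil},\qquad t_0=\Big\lceil\frac1{\eta h^5}\Big\rceil.$$
Take any $n\ge\alpha^{-8}(1+a_T)$ and $N=n/\omega$. Since $\tau_T\ge10\log(1/h)$, the parameter $\alpha$ is small when $h$ is. We have $h/(2C_1\alpha)\le\omega\le h/(C_1\alpha)$, so the initial error and incoherence are at most $h$.

For $t\ge t_0$, Lemma 7 gives $a_t\ge h^{-5}/2$. As $\alpha\ge h/C_1$ and $h$ is small,
$$\omega a_t\ge\frac{h^{-4}}{4C_1\alpha}\ge\alpha^{-4}.$$
Lemma 7 also gives $\tau_{t_0}\le2\log t_0+6$. Since $T\ge t_0^2/4$ and $t_0$ is large,
$$\tau_T-\tau_{t_0}\ge\log\frac{T+1}{t_0+1}\ge\log(t_0/8)\ge\tau_{t_0}/3 .$$
Hence $\tau_T-\tau_{t_0}\ge\tau_T/4$.

*The final policy.* By Lemma 10, the average of $m_T$ over $U_1$ is at least $3/4$. Therefore
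$$\operatorname{err}(\pi_T)\ge\frac\omega2\ge\frac14\min\Big\{1,\frac{h\sqrt{\tau_T}}{C_1C_2}\Big\},$$
and Lemma 7 completes the proof. □

*Proof of Corollary 3.* For $\eta=1$, $\beta=h^5$ and $T\ge h^{-10}$, we have $\tau_T\ge h^{-5}$. The construction above then has $\alpha=h/C_1$ and $\omega=1$. Taking $n=\lceil\alpha^{-8}(1+h^{-5})\rceil$ gives a single instance with error at least $1/2$ for all such $T$. On the same instance with $\beta=0$, Theorem 1 bounds the error by $h+Ch\sqrt{\log(1+T)}$. □

## D COLLAPSE BELOW THE THRESHOLD

In this appendix, constants may also depend on $p$, $\epsilon$, $\delta$, $J$ and the lookup table. The notation $o(1)$ refers to $\beta\to0$, uniformly in $\eta$ and $t$.

### D.1 Proof of Theorem 4(2)

Set $\alpha=\beta^{1/5}$ and $N=\lceil2\alpha^{-13}\rceil$. Since $a_t\le\alpha^{-5}$, condition (13) holds in all rounds. Split $U$ into a set $U_2$ of $\lfloor\delta N/2\rfloor$ tests and a set $U_1$ of ladder tests. Let $y^*=0$. The base policy mixes three components:

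- the correct program, with weight $p$;
- the ladder component with $w(s)\propto e^{-s}$, with weight $\epsilon$;
- a *noisy component*, with weight $1-p-\epsilon$, which is correct on $U_1$ and fails each test of $U_2$ independently with probability $\epsilon$.

This instance lies in $\mathcal C(p,\epsilon)$.

For use in Theorem 5, we prove slightly more. We allow any errors permitted by (12), any level density permitted by Definition 8, and a bounded number of tests to be removed from $U_1\cup U_2$ and made constant. We also allow component weights proportional to $p$, $\epsilon'=\epsilon-o(1)$, and a number in $(0,1]$.

Let $A_t$ and $B_t$ be the expectations of $e^{\langle\theta_ty\rangle}$ under the initial ladder and noisy components, respectively. Then
$$\rho_t\ge\frac{\epsilon'A_t}{\epsilon'A_t+p+B_t}. \tag{16}$$

*Step 1: the noisy component disappears.* Fix $\epsilon_1\in(\epsilon,1/2)$ and put $\kappa=-G(\epsilon_1)>0$. We claim that
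$$\theta_t(u)\le\frac{Z^2}{2\kappa}-\frac{\kappa a_t}2\qquad(u\in U_2).$$
Suppose this holds in all rounds $j<t$. Only the noisy component fails tests in $U_2$, so $m_j(u)\le\sigma(\sigma^{-1}(\epsilon)+o(1))\le\epsilon_1$. Then (12) gives $\theta_t(u)\le-\kappa a_t+Z\sqrt{a_t}$, which implies the claim in round $t$.

Let $x$ be the claimed bound divided by $N$, so that $|x|\le1$. By independence, $\log B_t\le|U_2|\,\epsilon\,(e^x-1)$. Since $e^x-1\le2x$ on $[0,1]$ and $e^x-1\le x/2$ on $[-1,0]$,
$$\log B_t\le CZ^2-ca_t. \tag{17}$$

*Step 2: the ladder displaces the correct program.* We prove by induction that
$$\log A_t\ge\alpha a_t/2-\sqrt\alpha. \tag{18}$$
This holds at $t=0$. Assume it for all $j<t$. By (16) and (17), $\log(1/\rho_j)\le CZ^2\le1/\alpha$, so Lemma 9 applies. Hence $m_j(u)\ge\rho_j\sigma(s_0-\xi_u-\zeta)$ on $U_1$. Since $G(m)\ge\Gamma(\log m)\ge L\log m$,
$$G(m_j(u))\ge-L\big(\log(1/\rho_j)+1+(\xi_u-s_0)_+\big). \tag{19}$$
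Put $r_j=\frac1N\sum_{u\in U_1}\bar m(u)G(m_j(u))$. Equations (10), (11) and (19) give
$$r_j\ge-C\alpha s_0Z^2,\qquad\frac1N\sum_{u\in U_1}\bar m(u)\le C\alpha s_0 .$$

Call round $j$ *late* if $a_j>\alpha^{-1/4}$. In a late round, (17) gives $B_j=o(1)$. Because $p<\epsilon$, (16) then gives $\rho_j\ge\rho_*$ for a constant $\rho_*>1/2$.

Choose a constant $C_3\ge1$ with $\rho_*\sigma(C_3-1)>1/2$. In a late round, every test with $\xi_u\le s_0-C_3$ has $G(m_j(u))\ge c$ and $\bar m(u)\ge1/2$. These tests form at least an $\alpha s_0/2$ fraction of $U_1$, and $\omega\ge1/3$. By (10), (11) and (19), the remaining tests contribute at least $-C\alpha$ to $r_j$. Since $s_0\to\infty$, every late round satisfies
$$r_j\ge c\alpha s_0-C\alpha\ge\alpha .$$

The rounds that are not late form an initial segment. By (4) and $a_{j+1}\le a_j+1$, their weights $a_t\mu_{t,j}$ sum to at most $\alpha^{-1/4}+1$. Jensen's inequality and (12) now give
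$$
\begin{aligned}
\log A_t&\ge\frac1N\sum_{u\in U_1}\bar m(u)\theta_t(u)\\
&\ge\alpha a_t-C\alpha^{3/4}s_0Z^2-C\alpha s_0Z\sqrt{a_t}\\
&\ge\alpha a_t/2-Cs_0^2\,\alpha^{11/20}.
\end{aligned}
$$
For small $\alpha$, this proves (18).

*Step 3: propagation.* Equations (16) to (18) give $\rho_t\ge e^{-1/\alpha}$ in every round. Let $t_0=\lceil1/(\eta\beta)\rceil$. For $t\ge t_0$ we have $a_t\ge\alpha^{-5}/2$. Hence $\omega a_t\ge\alpha^{-4}$, and the same three equations give $\rho_t\ge1-\zeta/2$.

For $T\ge1/(\eta\beta^2)$, Lemma 7 gives $\tau_T-\tau_{t_0}\ge\eta\beta(T-t_0)\ge\alpha^{-5}-2$. Lemma 10 yields
$$\operatorname{err}(\pi_T)\ge\omega(1-4\sqrt\alpha)\ge1-\delta/2-o(1)\ge1-\delta .\qquad\square$$

**Significance:** Removing scattered errors leaves the ladder and the correct program in the ratio $\epsilon:p$. The inequality $p<\epsilon$ is what gives the ladder its first wrong majority. Propagation then spreads that majority across the tests.

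### D.2 Proof of Theorem 5

*Seed tests.* With probability $1-o(1)$, no seed is a ladder test with $\xi_u\le\alpha^{-1/2}$. On this event, (11) shows that the ladder component passes all seeds with probability $1-o(1)$. After conditioning, the component weights are therefore proportional to $p$, $\epsilon-o(1)$, and a number in $(0,1]$.

Conditioning multiplies $w(s)$ by at most $J$ factors $\sigma(\xi_u-s)$, so the new density satisfies $-1-J\le(\log w)'\le-1$. Given the component and level, the outputs on other tests keep their law. The seeds become constant, and we remove them from $U_1\cup U_2$. This changes the empirical distribution function of the thresholds by $O(J/n)=o(\zeta)$. The conditioned instance is thus covered by Appendix D.1.

*Sampled peers.* Suppose that $X$ peers output 1 on test $u$ in round $j$. Output 1 then scores $\ell_X-\ell_{K-X}$ more than output 0. This difference is bounded in absolute value by $\ell_K-\ell_0$, and its conditional mean given the past is $G(m_j(u))$.

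The policies therefore have the form (12), where $e_t(u)$ is a sum of bounded martingale differences with deterministic weights $a_t\mu_{t,j}$. The squares of these weights sum to at most $\eta a_t$. By the Azuma–Hoeffding inequality,
$$\mathbb P\big(|e_t(u)|>Z\sqrt{a_t}\big)\le2\exp(-cZ^2/\eta)=2\exp(-c\beta^{-1/25}/\eta).$$
A union bound over the $N$ tests and all rounds $t\le\exp(\beta^{-1/30})/\eta$ gives failure probability $o(1)$, uniformly in $\eta\in(0,1]$.

Outside the two failure events, the argument of Appendix D.1 applies throughout this horizon. □
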